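# Sharp Error Rates for Quantized Gromov-Wasserstein Matching of Random Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantized Gromov-Wasserstein (qGW) algorithm of Chowdhury, Miller and Needham cuts two spaces into $m$ blocks, aligns one anchor per block, and matches the other points by sorting their distances to the anchors. For $d$-dimensional data, its published error bound is at best of order $m^{-1/d}$. We determine how far the error can be reduced by the choice of partitions, when the inputs are independent samples from one bounded density on $[0,1]^d$, $d\ge2$, and the anchors are aligned optimally.

In the large-sample limit, the best error has order $m^{-1/(d-1)}$ if each cloud is partitioned separately by a rule that may know the density. For jointly chosen partitions, the exponent depends on the arithmetic of the sample sizes. It is $\frac{s+t}{(s+t-1)(d-1)}$ when their ratio tends to a reduced fraction $s/t$, and $\frac1{d-1}$ when it tends to an irrational number. For two uniform samples of $n$ points with $d\ge3$, the best error has order $m^{-2/(d-1)}+n^{-1/d}$ for every $m$, with probability close to one. For such samples in dimension three, order $n^{1/3}$ blocks are necessary and sufficient for a constant-factor approximation. The lower bounds allow arbitrary global alignments. The joint upper bounds are existence results, not faster algorithms.

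## 1 Introduction

Point clouds recorded in unrelated coordinate systems can be compared through their internal distances. The Gromov-Wasserstein (GW) distance [11] does this by searching for a probabilistic matching that distorts distances as little as possible. The search is a nonconvex problem, so large instances are commonly divided into blocks [4, 16].

Chowdhury, Miller and Needham [5] introduced a particularly inexpensive method of this kind. Their qGW algorithm solves one GW problem between $m$ anchors, and then matches points within blocks by a radial sort. They bound the error in terms of the block diameters and a related average. In dimension $d$ this bound cannot fall below order $m^{-1/d}$, which is also the optimal rate for approximating a space by $m$ points [3]. However, the bound gives no credit to the radial sort: an arbitrary matching within the blocks obeys a bound of the same order. The accuracy that the algorithm itself can reach is therefore left open.

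We settle this question for two independent samples from the same bounded density on $[0,1]^d$, $d\ge2$. The upper bounds assume that the problem on the anchors is solved exactly. Our contributions are:

1. we prove lower bounds that hold simultaneously for all blocks, anchors and global alignments (Proposition 2);
2. we show that, in the large-sample limit, separately chosen partitions achieve order $m^{-1/(d-1)}$ when the density is known, and cannot do better (Theorem 3);
3. we find the large-sample exponent for jointly chosen partitions, which is discontinuous at every rational ratio of sample sizes (Theorem 4);
4. for equal sizes and $d\ge3$, we find the order of the error for every $m$, under a matching assumption satisfied by the uniform density (Theorem 5).

## 2 Quantized Matching: Setting and Background

### 2.1 Distances Between Point Clouds

**The Model.** Fix $d\ge2$ and a bounded probability density $f$ on $I=[0,1]^d$. Let $X$ and $Y$ be independent i.i.d. samples from $f$, of sizes $N_X$ and $N_Y$, and put $N=N_X+N_Y$. They carry the Euclidean metric and uniform measures $\mu_X,\mu_Y$. Positive constants $c,C$ may change from line to line. They depend on $d$, $f$ and the fixed parameters of a statement, but never on $m$ or the sample sizes.

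**Gromov-Wasserstein Distance.** The loss of a coupling $\pi$ is
$$\mathrm{GW}(\pi)=\iint\big(|x-x'|-|y-y'|\big)^2\,d\pi(x,y)\,d\pi(x',y').$$
We call $\mathrm{GW}(\pi)^{1/2}$ the *error* of $\pi$. Its minimum over couplings of $\mu_X$ and $\mu_Y$ is $d_{\rm GW}(X,Y)$. The triangle inequality gives
$$\mathrm{GW}(\pi)\le4\int|x-y|^2\,d\pi. \tag{1}$$
In particular $d_{\rm GW}(X,Y)\to0$ as both samples grow. Inequality (1) has a converse up to isometry.

**Lemma 1.** *Let $\pi$ be a probability measure on $I\times I$, one of whose marginals has covariance at least $\lambda\,\mathrm{Id}$, with $\lambda>0$. Then some isometry $R$ of $\mathbb R^d$ satisfies*
$$\int|Rx-y|^2\,d\pi\le C(d,\lambda)\,\mathrm{GW}(\pi).$$

This is a version of the standard Procrustes perturbation bound [2]. A proof is included in the appendix for completeness.

### 2.2 The Quantized Gromov-Wasserstein Algorithm

A *pointed partition* $\mathcal P_X$ divides $X$ into blocks $U_p$ and selects an *anchor* $a_p\in U_p$ in each. We write $V_q$ and $b_q$ for the blocks and anchors of $\mathcal P_Y$. The algorithm of [5] has three steps.

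1. **Global Alignment:** Give each anchor the mass of its block, and find a GW-optimal coupling $\omega$ of the two sets of anchors.
2. **Local Alignment:** Find the coupling $\pi_{pq}$ of the uniform measures on $U_p$ and $V_q$ that minimizes $\int(|x-a_p|-|y-b_q|)^2\,d\pi_{pq}$.
3. **Create Coupling:** Return $\pi=\sum_{p,q}\omega(p,q)\pi_{pq}$.

Rank the points of each block by distance to its anchor. Almost surely there are no ties. Then $\pi_{pq}$ is the law of the pair of points with ranks $\lceil u|U_p|\rceil$ and $\lceil u|V_q|\rceil$, where $u$ is uniform on $(0,1)$.

A *radial $m$-coupling* is any coupling of the form in Step 3 with at most $m$ blocks on each side, where $\omega$ is an arbitrary coupling of the block masses. Let $\delta(\mathcal P_X,\mathcal P_Y)$ be the error of the algorithm's output, taking the worst case if Step 1 has several solutions. We study
$$\Delta_m(X,Y)=\min\delta(\mathcal P_X,\mathcal P_Y),$$
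where the two partitions have the same number of blocks, at most $m$.

### 2.3 Related Work

The closest result is [5, Theorem 6]. It bounds $\delta-d_{\rm GW}$ by twice the sum of the root mean square distances to the anchors, plus eight times the largest block diameter. For large samples in our model, a volume comparison shows that some block has diameter at least $cm^{-1/d}$.

Approximation of a single space by $m$ points was studied by Mémoli, Sidiropoulos and Singhal [12]. Beier and Eckstein [3, Corollary 4.4] proved that the optimal GW error for that problem has order $m^{-1/d}$, for absolutely continuous measures with bounded support. Our rates are faster because the output of qGW retains all the points, together with their radial order.

Our arguments borrow from random combinatorics. First-moment counting for common subsequences goes back to Chvátal and Sankoff [6], and for increasing subsequences to Hammersley [8]. Kiwi, Loebl and Matoušek [9] proved that two long random words of length $n$ over a large alphabet of size $k$ have a longest common subsequence of length about $2n/\sqrt k$. This explains our exponent for equal sizes. It does not imply our bounds, because we must cover almost all points and every block is sorted from a different anchor. The analysis of a random greedy packing by a branching process follows an idea of Spencer [14], and the lower bound uses a randomized form of Borůvka's merging procedure [13]. One-dimensional sorting is also the basis of sliced GW [15].

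## 3 Sharp Error Bounds

Full proofs are in the appendix. For an integer $h\ge2$, put
$$\kappa_h=\frac{h}{(h-1)(d-1)}.$$

**Lower Bounds for Radial Couplings.** The following proposition is the source of all our lower bounds in $m$.

**Proposition 2.** *Let $N$ be sufficiently large and $1\le m\le N/\log N$. Each conclusion below holds with probability at least $1-e^{-cN}$.*

*(a) Fix $h\ge2$ and $\gamma>0$. Suppose that $N_X,N_Y\ge\gamma N$ and*
$$\left|\frac i{N_X}-\frac j{N_Y}\right|\ge\frac\gamma N\qquad\text{for all integers }i,j\ge0\text{ with }0<i+j<h. \tag{2}$$
*Then every radial $m$-coupling has error at least $cm^{-\kappa_h}$.*

*(b) Suppose that $N_X\le N_Y$. Let $\mathcal F$ be a family of at most $2^{N_Y}$ pointed partitions of $X$, chosen as a function of $X$. Then every radial $m$-coupling with $\mathcal P_X\in\mathcal F$ has error at least $cm^{-1/(d-1)}$.*

The proof compares choices with constraints. Each point has $m$ possible blocks. Sorting takes care of one coordinate, so bringing a matched pair within distance $\varepsilon$ costs a factor of about $\varepsilon^{d-1}$ in probability. Condition (2) says that fewer than $h$ points cannot balance their masses among themselves. This forces at least $h-1$ constraints for every $h$ points, and hence $m^h\varepsilon^{(d-1)(h-1)}\ge c$.

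**Separately Chosen Partitions.** In [5], each space is partitioned in a preprocessing step. In this regime the radial sort can remove exactly one dimension from the rate.

**Theorem 3.** *Fix $m$ and let $N_X,N_Y\to\infty$.*

*(a) If $\mathcal P_X$ is a function of $X$ and $\mathcal P_Y$ is a function of $Y$, then with probability tending to one every radial $m$-coupling built on them has error at least $cm^{-1/(d-1)}$. If $N_Y\ge N_X\log_2(2m)$, the same bound holds for all radial $m$-couplings.*

*(b) There is a rule, depending only on $f$ and $m$, that partitions each cloud separately into the same number of blocks, at most $m$, and satisfies*
$$\limsup\mathbb E\,\delta(\mathcal P_X,\mathcal P_Y)\le Cm^{-1/(d-1)}.$$

The blocks in (b) are pieces of narrow cones issuing from their anchors, and their diameters need not be small. The second statement in (a) shows that a bound on $\Delta_m-d_{\rm GW}$ valid for all pairs of clouds in $I$ cannot decay faster than $m^{-1/(d-1)}$.

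**Jointly Chosen Partitions.** When both clouds are available to the partitioning procedure, the answer depends on their relative sizes.

**Theorem 4.** *Fix $m$ and let $N_X,N_Y\to\infty$.*

*(a) If $N_X/N_Y\to s/t$, where $s,t$ are coprime positive integers, then*
$$cm^{-\kappa_{s+t}}\le\liminf\mathbb E\,\Delta_m\le\limsup\mathbb E\,\Delta_m\le Cm^{-\kappa_{s+t}}.$$

*(b) If $N_X/N_Y$ tends to an irrational number, then for every $\eta>0$,*
$$c_\eta m^{-1/(d-1)-\eta}\le\liminf\mathbb E\,\Delta_m\le\limsup\mathbb E\,\Delta_m\le Cm^{-1/(d-1)}.$$

*The constants may depend on the limiting ratio, but not on $m$.*

For $d=3$, where the bound of [5] gives exponent $1/3$, the optimal exponents are as follows.

| Limiting ratio | $1$ | $1/2$ | $1/3$ | $2/3$ | irrational |
|---|---|---|---|---|---|
| Exponent | $1$ | $3/4$ | $2/3$ | $5/8$ | $1/2$ |

To build a block, we scan thin shells around its anchors. In each shell we look for $s$ points of $X$ and $t$ points of $Y$ in nearly the same direction. As in the birthday problem, such a coincidence appears long before any prescribed direction is occupied.

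**Equal Sizes and Any Number of Blocks.** For the last result we assume that two independent $n$-point samples from $f$ satisfy
$$\mathbb E\min_{\sigma}\frac1n\sum_{x\in X}|x-\sigma(x)|^2\le Cn^{-2/d}\qquad\text{for all }n, \tag{M}$$
where $\sigma$ ranges over bijections $X\to Y$. This holds for the uniform density when $d\ge3$ [1, 7].

**Theorem 5.** *Let $d\ge3$, assume (M), and let $N_X=N_Y=n$. Fix $\eta>0$. For all sufficiently large $n$ and every $m\ge1$, with probability at least $1-\eta$,*
$$c\big(m^{-2/(d-1)}+n^{-1/d}\big)\le\Delta_m(X,Y)\le C\big(m^{-2/(d-1)}+n^{-1/d}\big)$$
*and $cn^{-1/d}\le d_{\rm GW}(X,Y)\le Cn^{-1/d}$. The lower bound holds for all radial $m$-couplings.*

Under these hypotheses, a constant-factor approximation of $d_{\rm GW}$ requires order $n^{(d-1)/(2d)}$ blocks, and that many suffice. The choice $m\approx n^{1/3}$ is proposed in [5] to obtain nearly linear running time. In dimension three this is exactly the threshold. For $d\ge4$ it loses a factor of at least $cn^{(d-3)/(3d(d-1))}$, however the partitions are chosen.

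## 4 Discussion

For two samples of the same density, the accuracy of qGW is not limited by how well the anchors represent the clouds. Radial sorting can remove one dimension, and coordinating the two partitions can at most double the resulting exponent.

Our joint constructions use a common coordinate system, and the one for Theorem 5 starts from a good matching. They show that the lower bounds are sharp, but they do not find an unknown alignment. We have not treated different densities, graph metrics or samples from curved surfaces. The finite-sample upper bound for $d=2$ remains open, as do possible subpolynomial factors at irrational ratios.

## A Proofs

### A.1 Proof of Lemma 1

By symmetry, assume that the covariance $\Sigma$ of $x$ is at least $\lambda\,\mathrm{Id}$. Put $g=\mathrm{GW}(\pi)^{1/2}$. If $g$ exceeds a small constant, the identity works. Otherwise center $x$ and $y$.

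The kernel $|x-x'|^2-|y-y'|^2$ has norm at most $2\sqrt d\,g$ in $L^2(\pi\otimes\pi)$. Centering a kernel in both variables is an orthogonal projection, so
$$\|\langle x,x'\rangle-\langle y,y'\rangle\|_2\le\sqrt d\,g.$$
Multiply by $\Sigma^{-1}x'$ and integrate over $(x',y')$. This gives $\|x-Ay\|_2\le Cg$, where $A=\Sigma^{-1}\mathbb E[xy^\top]$ has bounded norm. Substituting into the display yields
$$\|\langle y,(A^\top A-\mathrm{Id})y'\rangle\|_2\le Cg.$$

Since $g$ is small, $Ay$ has covariance at least $(\lambda/4)\mathrm{Id}$. Hence $y$ has covariance at least $c\,\mathrm{Id}$, and so $\|A^\top A-\mathrm{Id}\|\le Cg$. The orthogonal polar factor $O$ of $A$ then satisfies $\|A-O\|\le Cg$. Thus $\|O^{-1}x-y\|_2\le Cg$, and restoring the means gives $R$. ∎

### A.2 Proof of Proposition 2

**Short pairs.** The covariance of $f$ is positive definite. By Hoeffding's inequality, the larger sample has covariance at least $c\,\mathrm{Id}$ with probability at least $1-e^{-cN}$. We work on this event.

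The isometries $R$ with $\operatorname{dist}(RI,I)\le1$ form a bounded family. For $\varepsilon\le1$, fix a set $\mathcal R_\varepsilon$ of at most $C\varepsilon^{-d(d+1)}$ isometries that approximates this family within $\varepsilon/2$ on $I$. By Lemma 1 and Markov's inequality, for each $\beta\in(0,1)$ there is $c_\beta>0$ such that
$$\mathrm{GW}(\pi)^{1/2}\le c_\beta\varepsilon\quad\Longrightarrow\quad\pi\{|Rx-y|>\varepsilon\}\le\beta\ \text{ for some }R\in\mathcal R_\varepsilon. \tag{3}$$
Given $R$, call a pair $(x,y)$ *short* if $|Rx-y|\le\varepsilon$.

**Slots and selections.** A *slot* is a block together with a rank in that block. The block sizes determine the $N$ slots, and the anchors occupy the slots of rank one.

Given a radial coupling $\pi$, generate a random *selection* as follows. Each block, on either side, draws a partner block from the conditional law under $\omega$, and an offset $u$ uniform on $(0,1)$. If the block has size $k$ and its partner has size $k'$, its slot of rank $i$ picks the partner's slot of rank $\lceil(i-u)k'/k\rceil$.

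The pick of each slot has exactly its conditional law under $\pi$. As $u$ varies, the picks of a block change only at multiples of $1/k'$. So for given block sizes, the selection almost surely lies in a list of at most $(mN)^{2m}$ possibilities, and this list does not depend on $\omega$.

**Extracting a forest.** We now prove (a). Let $\beta=\gamma/(16h)$, and suppose that a radial $m$-coupling has error at most $c_\beta\varepsilon$. Take $R$ from (3). Call a pair *usable* if it is short and contains no anchor. For large $N$, the unusable pairs have mass at most $\beta+2m/(\gamma N)\le2\beta$.

Start with the empty graph on the slots. Repeatedly draw an independent selection and add its usable picks as edges. Call a component *small* if it has fewer than $h$ vertices. Let $Z_k$ be the number of small components after $k$ draws.

By (2) and the marginal constraints, the pairs with exactly one end in a given small component have mass at least $\gamma/N$. Summed over the small components, the usable part of this outgoing mass is at least $\gamma Z_k/N-4\beta$.

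Every slot has mass at most $1/(\gamma N)$. Consider the slot of a small component with the most usable outgoing mass. Its pick shows that the component merges with another with probability at least $\gamma N/h$ times the component's usable outgoing mass. The number of small components falls by at least half the number that merge. Therefore
$$\mathbb EZ_{k+1}\le\Big(1-\frac{\gamma^2}{2h}\Big)\mathbb EZ_k+\frac{2\gamma\beta N}{h}.$$

The fixed point of this recursion is $4\beta N/\gamma=N/(4h)$. Hence $\mathbb EZ_T\le N/(2h)$ for some constant $T=T(h,\gamma)$. Choose an outcome with $Z_T\le N/(2h)$, and take spanning trees of the components that are not small. We obtain a forest of usable pairs with $v$ vertices and $e$ edges, where
$$v\ge N/2,\qquad e\ge(1-1/h)v. \tag{4}$$

A *pattern* consists of an element $R\in\mathcal R_\varepsilon$, the block sizes, the sample indices of the anchors, and a forest. The forest must avoid the slots of rank one, satisfy (4), and lie in the union of $T$ selections. The set of patterns does not depend on the data. Since $m\log N\le N$, its size is at most
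$$|\mathcal R_\varepsilon|\,(N+1)^{4m}(mN)^{2mT}2^{TN}\le|\mathcal R_\varepsilon|\,C^N.$$

**The probability of a pattern.** Fix a pattern and condition on the positions of its anchors. If the pattern occurs, its $v$ vertices can be filled with distinct non-anchor sample points so that two conditions hold: distances to the anchor increase with rank in each block, and all edges are short. There are at most $N^v$ assignments of sample indices.

For one assignment, bound the joint density by $\|f\|_\infty^v$. Write each point in polar coordinates about its own anchor, fix all the radii, and integrate over the spheres from the leaves of each tree to its root.

The part of a sphere inside a ball of radius $\varepsilon$ has area at most $C\varepsilon^{d-1}$, because it lies on the boundary of a convex subset of that ball. Each non-root vertex therefore contributes at most $C\varepsilon^{d-1}$, and each root at most $C$.

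If a block contains $\ell_p$ vertices of the forest, its ordered radii range over a set of volume at most $(\sqrt d)^{\ell_p}/\ell_p!$. The multinomial theorem gives $\prod_p1/\ell_p!\le(2m)^v/v!$, and $N^v/v!\le\exp(N)$. So the pattern occurs with probability at most
$$C^Nm^v\varepsilon^{(d-1)e}\le C^N\big(m\varepsilon^{1/\kappa_h}\big)^v. \tag{5}$$

Take $\varepsilon=(c_0/m)^{\kappa_h}$, with $c_0$ a small constant. Then $|\mathcal R_\varepsilon|\le2^N$ for large $N$. The probability that any pattern occurs is at most $C^Nc_0^{N/2}\le\exp(-N)$, which proves (a).

**Part (b).** Condition on $X$, and apply (3) with $\beta=1/4$. For large $N$, the anchors of $Y$ have mass at most $1/4$. So some selection has $v\ge N_Y/2\ge N/4$ non-anchor slots of $Y$ whose picks are short.

A pattern now consists of $R$, a member of $\mathcal F$, the block sizes and anchor indices of $Y$, one selection, and this set of slots. There are at most $|\mathcal R_\varepsilon|C^N$ patterns. Each pattern confines the point in each of its $v$ slots to a fixed ball of radius $\varepsilon$. The computation leading to (5) bounds its probability by $C^N(m\varepsilon^{d-1})^v$. Taking $\varepsilon=(c_0/m)^{1/(d-1)}$ finishes the proof. ∎

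### A.3 Proof of Theorem 3

For (a), assume by symmetry that $N_X\le N_Y$, and apply Proposition 2(b) with a one-element family. For the second statement, let $\mathcal F$ contain all pointed partitions of $X$ with at most $m$ blocks. There are at most $(2m)^{N_X}\le2^{N_Y}$ of them.

For (b) we prepare two tools, which are used again in A.4.

**Generic anchors.** Fix distinct points $z_0,z_1,\dots$ in the support of $f$ whose pairwise distances are all different. Almost every i.i.d. sequence has this property.

**Lemma 6.** *Fix $M$. Consider a sequence of pairs of pointed partitions with blocks indexed by $0,\dots,M$. Suppose that $a_p,b_p\to z_p$, that $\mu_X(U_p)-\mu_Y(V_p)\to0$, and that $\mu_X(U_p)\le1/3$, for every $p$. Then*
$$\delta^2\le4\sum_p\mu_X(U_p)\int|x-y|^2\,d\pi_{pp}+o(1).$$

*Proof.* Some coupling of the anchors has off-diagonal mass $o(1)$, so every optimal $\omega$ has loss $o(1)$. Let $p\ne q$. For $p'\notin\{p,q\}$ and every $q'$, we have $|z_p-z_{p'}|\ne|z_q-z_{q'}|$. Such pairs $(p',q')$ have $\omega$-mass at least $1/3$. The loss is therefore eventually at least a fixed positive multiple of $\omega(p,q)$. Hence $\omega(p,q)\to0$, and (1) gives the claim. ∎

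**A schedule.** Fix $\kappa>0$ and a small $\varepsilon>0$. We remove mass from $f$ in rounds, leaving mass $\theta_p$ after round $p$, with $\theta_0=1$. Round $p$ uses the aperture
$$r_p=\varepsilon\,\theta_{p-1}^{-1/4}.$$
We stop at the first $M$ with $\theta_M\le\varepsilon^2$, so that $r_p\le\varepsilon^{1/2}$ throughout. Suppose that
$$\theta_{p-1}-\theta_p\ge c\,\theta_{p-1}r_p^{1/\kappa}. \tag{6}$$
The rounds with $\theta_{p-1}\in(2^{-l-1},2^{-l}]$ remove mass at most $2^{-l}$ in total, so there are at most $C(\varepsilon2^{l/4})^{-1/\kappa}$ of them. Summing over $l$, and comparing with an integral, we get
$$M\le C\varepsilon^{-1/\kappa},\qquad\sum_p(\theta_{p-1}-\theta_p)r_p^2\le\varepsilon^2\int_0^1\theta^{-1/2}d\theta=2\varepsilon^2. \tag{7}$$

In round $p$, divide the unit sphere into $k=\lceil Cr_p^{1-d}\rceil\ge4$ Borel sets of diameter at most $r_p$. Let $\Gamma_1,\dots,\Gamma_k$ be the cones over them. Vectors $u,u'$ of length at most $\sqrt d$ in one cone satisfy
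$$|u-u'|\le\sqrt d\,r_p+\big||u|-|u'|\big|. \tag{8}$$

**The rule.** Take $\kappa=1/(d-1)$. In round $p$, some cone $z_p+\Gamma_j$ contains remaining mass at least $\theta_{p-1}/k$. Remove a subset $A_p$ of the remaining part of that cone with exactly this mass. Then (6) holds. Let $A_0$ be what remains at the end; its mass lies in $(0,\varepsilon^2]$.

Partition each cloud according to $A_0,\dots,A_M$. Move the point nearest $z_p$ into block $p$ and make it the anchor. These points are distinct with probability tending to one; if they are not, use any $(M+1)$-pointed partition.

By the law of large numbers, the hypotheses of Lemma 6 hold. The radial distributions of $U_p$ and $V_p$ have the same limit, so the optimal value of their local problem tends to zero. By (8), $\int|x-y|^2d\pi_{pp}\le2dr_p^2+o(1)$ for $p\ge1$. Block $0$ has mass at most $\varepsilon^2+o(1)$. Now (7) and bounded convergence give $\limsup\mathbb E\delta^2\le C\varepsilon^2$.

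Take $\varepsilon=Cm^{-\kappa}$ with $C$ large enough that $M+1\le m$. If this $\varepsilon$ is not small, the trivial bound $\delta\le\sqrt d$ suffices. ∎

### A.4 Proof of Theorem 4

If the ratio tends to $s/t$, condition (2) eventually holds with $h=s+t$ and some $\gamma>0$. Indeed, $it=js$ has no solution with $0<i+j<s+t$. At an irrational limit, (2) eventually holds for every fixed $h$, with $\gamma$ depending on $h$. Proposition 2(a) thus gives both lower bounds. Theorem 3(b) gives the upper bound in (b).

It remains to prove the upper bound in (a). Put $h=s+t$ and use the schedule of A.3 with $\kappa=\kappa_h$. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to growing sample sizes with $\varepsilon$ fixed.

**Colors and anchors.** Let $n_0=\min(N_X/s,N_Y/t)$ and $n=n_0-n_0^{2/3}$. Reserve a pool of $\lceil\sqrt n\rceil$ points in each cloud. Outside an event of vanishing probability, the rest of $X$ contains $s$, and the rest of $Y$ contains $t$, independent Poisson processes of intensity $nf$. We call these processes the $h$ *colors*. They omit an expected $o(n)$ points.

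Let $a_p$ and $b_p$ be the points of the two pools nearest $z_p$. Write $a_{p,i}$ for whichever of them lies in the cloud of color $i$. We condition on the pools, and so treat the anchors as deterministic with $a_{p,i}\to z_p$.

**One round.** We define deterministic densities $f=f_0\ge f_1\ge\cdots$, of masses $\theta_p$, together with a procedure on the points.

Fix round $p$ and write $\theta=\theta_{p-1}$. Let $g_j$ be the density of $|u-z_p|$ under the restriction of $f_{p-1}$ to $z_p+\Gamma_j$. Put
$$g=\sum_jg_j,\qquad\Phi(\rho)=k^{1/h-1}\int_0^\rho(g+\theta),\qquad G_j=g_j/\Phi'.$$
A point $u$ of color $i$ has *window* $\lfloor n\Phi(|u-a_{p,i}|)\rfloor$. Its *cone* is the $\Gamma_j$ containing $u-a_{p,i}$.

In each window, find the first cone that contains a surviving point of every color. If there is one, remove from it one uniformly chosen surviving point of each color. These $h$ points form a *team*.

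Suppose that the survivor counts in a window, by color $i$ and cone $j$, are independent Poisson variables with means $\Lambda_{ij}$. An added survivor of type $(i,j)$ is then removed with probability
$$\Psi_{ij}(\Lambda)=\frac{1-e^{-\Lambda_{ij}}}{\Lambda_{ij}}\prod_{i'\ne i}(1-e^{-\Lambda_{i'j}})\prod_{j'<j}\Big(1-\prod_{i'}(1-e^{-\Lambda_{i'j'}})\Big).$$
With the first factor equal to $1$ at zero, this function is bounded and continuous. When $\Lambda_{ij}=G_j$ for all $i$, it does not depend on $i$, and we write $\Psi_j(G)$. Define
$$f_p(u)=f_{p-1}(u)\big(1-\Psi_j(G(|u-z_p|))\big)\qquad\text{for }u\in z_p+\Gamma_j.$$

The sum $\sum_jG_j\Psi_j(G)$ telescopes, giving
$$\theta_{p-1}-\theta_p=\int_0^{\sqrt d}\Big[1-\prod_j\big(1-(1-e^{-G_j})^h\big)\Big]\Phi'\,d\rho.$$
The set where $g\ge\theta/(2\sqrt d)$ carries at least half of $\int g=\theta$. On this set, $\sum_jG_j\ge ck^{1-1/h}$. Either some $G_j\ge1$, or convexity gives
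$$\sum_j(1-e^{-G_j})^h\ge2^{-h}k^{1-h}\Big(\sum_jG_j\Big)^h\ge c.$$
In both cases the bracket is at least $c$. Hence $\theta_{p-1}-\theta_p\ge c\theta k^{1/h-1}$, which is (6).

**Lemma 7.** *For $p\le M$, the expected number of points of each color that survive $p$ rounds is $n\theta_p+o(n)$.*

*Proof.* By the Mecke formula [10, Theorem 4.1], this expectation is the integral against $nf$ of the probability that an added point $u$ of that color survives.

Survival can be decided recursively. To decide whether a point survives $q$ rounds, reveal the other points in its window for each round $q'\le q$. Then decide whether each of those points survives $q'-1$ rounds. We compare this exploration with the branching process in which every window is filled by a fresh independent Poisson process.

For each color, a window is a shell of thickness $O(1/n)$, since $\Phi'$ is bounded below. A window therefore has $O(1)$ points on average. The depth is at most $M$, so the branching process has bounded expected size, uniformly in $u$.

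Shells from different rounds have centers a fixed distance apart. Subtracting the equations of the spheres shows that their intersection lies in a slab of width $O(1/n)$. A sphere of bounded radius meets a slab of width $w\le1$ in area $O(\sqrt w)$. The intersection of the shells thus has volume $O(n^{-3/2})$.

Call it a *clash* if a point found in a round-$q$ window shares its window of some other round with an earlier or simultaneously found point. When a window is filled, the expected number of clashes is $O(n^{-1/2})$ times the number of earlier points. So a clash occurs with probability $o(1)$, uniformly in $u$.

Without a clash, no fresh point falls in a previously revealed window of another round. Also, two points can share a round-$q$ window only if at least one of them was found through it. Hence no window is opened twice, and a window contains no earlier point except the one that opens it. The two explorations can therefore be coupled to agree with probability $1-o(1)$.

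Let $S^n_{p,i}(u)$ be the survival probability in the branching process. Independent thinning gives, for $u$ in cone $j$,
$$S^n_{p,i}(u)=S^n_{p-1,i}(u)\big(1-\Psi_{ij}(\Lambda^n)\big).$$
Here $\Lambda^n_{i'j'}$ is the integral of $nfS^n_{p-1,i'}$ over the part of the window of $u$ with color $i'$ and cone $j'$.

We show by induction that $fS^n_{p,i}\to f_p$ in $L^1$. This is trivial for $p=0$. Assume it for $p-1$. Translation is continuous in $L^1$, and pushforward contracts total variation. So the density of $\Phi(|u-a_{p,i}|)$, under the restriction of $fS^n_{p-1,i}$ to cone $j$, converges in $L^1$ to $G_j\circ\Phi^{-1}$.

The numbers $\Lambda^n_{ij}$ are the averages of this density over consecutive intervals of length $1/n$. As step functions, they have the same $L^1$ limit. Since $\Psi_{ij}$ is bounded and continuous, the last factor in the recursion converges boundedly in measure to the factor defining $f_p$. This completes the induction. ∎

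**The partitions.** For $1\le p\le M$, the blocks $U_p,V_p$ consist of the teams of round $p$, together with the $s$ pool points of $X$ and the $t$ pool points of $Y$ nearest $z_p$. All other points form $U_0,V_0$, with anchors $a_0,b_0$.

Fix $p\ge1$. Form one initial group from its pool points and all its teams up to the last window containing one of those pool points. This group has diameter $o(1)$. Every other team is a group on its own, of diameter at most $\sqrt d\,r_p+o(1)$ by (8).

Each group contains points of $X$ and $Y$ in the ratio $s:t$, and the groups appear in the same radial order on both sides. Therefore $\pi_{pp}$ matches points only within groups.

The masses of $U_p$ and $V_p$ differ by $o(1)$. Round $p$ has at most $n(1+\sqrt d)k^{1/h-1}+1$ windows, so for small $\varepsilon$ these masses are eventually below $1/3$. By Lemma 7, their expectations tend to $\theta_{p-1}-\theta_p$. Block $0$ has expected mass at most $\varepsilon^2+o(1)$, so its mass exceeds $1/3$ with probability at most $3\varepsilon^2+o(1)$.

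Lemma 6 and (7) now give $\limsup\mathbb E\delta^2\le C\varepsilon^2$, with at most $C\varepsilon^{-1/\kappa_h}$ blocks. We conclude as in A.3. ∎

### A.5 Proof of Theorem 5

**Lower bounds.** Take $\varepsilon=c_0n^{-1/d}$. For fixed $R$ and $X$, the probability that at least half of $Y$ lies within $\varepsilon$ of $RX$ is at most $2^n(Cc_0^d)^{n/2}$. For small $c_0$, (3) and a union bound give $d_{\rm GW}\ge cn^{-1/d}$ with probability at least $1-e^{-cn}$.

For $m\le N/\log N$, Proposition 2(a) with $h=2$ gives the term $cm^{-2/(d-1)}$. For larger $m$, this term is dominated by $n^{-1/d}$.

The upper bound on $d_{\rm GW}$ follows from (1), (M) and Markov's inequality. The upper bound on $\Delta_m$ needs two lemmas, one for the local step and one for the global step.

**Sorting from random anchors.** Put $\xi=17/6$. For a point $x$ of an $n$-point set $S$, define its *energy* by
$$\mathcal E(x)=\frac1n\sum_{x'\in S\setminus\{x\}}|x-x'|^{-\xi}.$$

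**Lemma 8.** *Let $d\ge3$, fix $A\ge1$, and let $\varepsilon$ be sufficiently small. Let $S,T\subset I$ have $n$ points each and average energy at most $A$. Suppose that a bijection $\sigma:S\to T$ satisfies $\sum_x|x-\sigma(x)|^2\le An\varepsilon^2$.*

*Let $(a_p,b_p)$ be a sequence of random pairs in $I$ with $|a_p-b_p|\le\sqrt d\,\varepsilon$. Suppose that, conditionally on the earlier pairs, all slabs $H,H'$ of widths $w,w'$ satisfy*
$$\mathbb P(a_p\in H)\le Aw,\qquad\mathbb P(b_p\in H')\le Aw',\qquad\mathbb P(a_p\in H,\ b_p\in H')\le Aww'/\varepsilon. \tag{9}$$

*Then, using an expected number of at most $C\varepsilon^{-(d-1)/2}$ successive pairs, one can partition $S$ and $T$ into sets $S_p,T_p$ with $|S_p|=|T_p|$ and the following property. Matching each $S_p$ to $T_p$ in order of distance from $a_p$ and $b_p$ has total squared length at most $Cn\varepsilon^2$. Here $C=C(d,A)$.*

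*Proof.* Label each $x\in S$ by itself and each $y\in T$ by $\sigma^{-1}(y)$. The *displacement* of $y$ is its distance from its label. Let $D$ be the nonincreasing rearrangement of the displacements on $(0,1)$.

*Stages.* We remove matched pairs in rounds, using one pair of anchors per round. Write $\theta n$ for the number of points remaining on each side. Stage $k$ consists of the rounds with $2^{-k-1}<\theta\le2^{-k}$. We run the stages with $2^{-k}\ge\varepsilon^{4/3}$.

Let $r_k$ be the least power of two that is at least $\max\{\varepsilon2^{k/4},D(2^{-k}/8)\}$. This sequence is nondecreasing. Since $\int D^2\le A\varepsilon^2$,
$$\sum_k2^{-k}r_k^2\le C\varepsilon^2,\qquad r_k\le C\varepsilon2^{k/2}\le C\varepsilon^{1/3}. \tag{10}$$
In stage $k$ we only remove pairs whose labels lie in the same dyadic cube of side $r=r_k$. Every dyadic cube of side at least $r$ therefore contains equally many remaining labels from $S$ and from $T$.

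*Candidates.* Consider one round. Ignore the points of $T$ with displacement above $r$; there are at most $\theta n/4$ of them. Also ignore the points with energy above $8A/\theta$; there are at most $\theta n/8$ on each side.

For each of the $K=r^{-d}$ cubes, take the smaller of its two counts of remaining labels that are not ignored. These numbers sum to at least $\theta n/2$. Keep the class of cube indices modulo $4$ with the largest sum, and sort its numbers as $\ell_1\ge\ell_2\ge\cdots$. Since $\sum_{j\le K}(K/j)^{5/6}\le6K$, some $j\le K$ satisfies
$$\ell:=\ell_j\ge c\,\frac{\theta n}{K}\Big(\frac Kj\Big)^{5/6}. \tag{11}$$

Keep $\ell$ points from each side in each of the first $j$ cubes. The $j\ell^2$ pairs $(x,y)$ of kept points from a common cube are the *candidates*. Each satisfies $|x-y|\le Cr$. If two candidates come from cubes whose indices differ by $4v\ne0$, then both $|x-x'|$ and $|y-y'|$ are at least $r\|v\|_\infty$.

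*Isolation.* Let $(a,b)$ be the next pair of anchors, and let $\tau>0$. A candidate $(x,y)$ is *isolated* if no other candidate $(x',y')$ satisfies both
$$\big||x-a|-|x'-a|\big|\le\tau\quad\text{and}\quad\big||y-b|-|y'-b|\big|\le\tau.$$
For $x\ne x'$, the first inequality confines $a$ to a slab of width $C\tau/|x-x'|$, because the difference of the squared distances is affine in $a$. The second inequality confines $b$ in the same way.

Another candidate from the same cube has $x'\ne x$ or $y'\ne y$. By Hölder's inequality and the energy bound, the sum of $|x-x'|^{-1}$ over the other kept points of that cube is at most $C\ell(n/(\theta\ell))^{1/\xi}$. The same holds for $y$. For the other cubes, note that any $j-1$ distinct nonzero vectors of $\mathbb Z^d$ satisfy $\sum\|v\|_\infty^{-2}\le Cj^{1-2/d}$, since $d\ge3$. Thus (9) gives
$$\mathbb P\big((x,y)\text{ is not isolated}\big)\le C\tau\ell\Big(\frac n{\theta\ell}\Big)^{1/\xi}+C\,\frac{\tau^2\ell^2j^{1-2/d}}{\varepsilon r^2}.$$
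This is at most $1/4$ for
$$\tau=\frac c\ell\min\Big\{\Big(\frac{\theta\ell}n\Big)^{1/\xi},\ \varepsilon^{1/2}r\,j^{1/d-1/2}\Big\}\le r.$$
By Markov's inequality, with probability at least $1/2$, at least half of the candidates are isolated. Call such a round *successful*.

*Extracting a block.* Assign to each isolated candidate the integer pair
$$\big(\lfloor|x-a|/\tau\rfloor,\ \lfloor|y-b|/\tau\rfloor\big).$$
These integer pairs are distinct, and the difference of their two coordinates takes at most $Cr/\tau$ values. Remove the isolated candidates with the most frequent difference, and let them form $S_p,T_p$. Their two coordinates increase strictly together. So these candidates are disjoint, and radial sorting matches exactly these pairs.

A successful round removes at least $cj\ell^2\tau/r$ pairs. Substituting (11), with $J=K/j\ge1$, bounds this number from below by
$$c\,\theta n\min\Big\{\theta^{2/\xi}r^{d/\xi-1}J^{5/(6\xi)-1/6},\ \varepsilon^{1/2}r^{d/2-1}J^{1/3-1/d}\Big\}.$$
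All the exponents of $J$ and $r$ are nonnegative. Since $r\ge\varepsilon2^{k/4}$, the expected number of rounds in stage $k$ is at most
$$C\big(2^{2k/\xi}\varepsilon^{1-d/\xi}+2^{-k/8}\varepsilon^{-(d-1)/2}\big).$$
Summing over $2^k\le\varepsilon^{-4/3}$ gives $C\varepsilon^{-(6d-1)/17}+C\varepsilon^{-(d-1)/2}$. For $d\ge3$ we have $(6d-1)/17\le(d-1)/2$, as required. By (10), the removed pairs have total squared length at most $Cn\varepsilon^2$.

*The remainder.* At most $\varepsilon^{4/3}n$ points remain on each side. Choose a dyadic side length $r_*$ of order $\varepsilon^{1/3}$ that is at least every $r_k$. Use one further block for each cube of side $r_*$ containing remaining labels. This adds at most $C\varepsilon^{-d/3}\le C\varepsilon^{-(d-1)/2}$ blocks.

Within these blocks, $|x-y|$ is at most $\sqrt d\,r_*$ plus the displacement of $y$. Any matching within them therefore has total squared length at most $Cn\varepsilon^{4/3}r_*^2+2An\varepsilon^2\le Cn\varepsilon^2$. ∎

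**Forcing the global alignment.** Fix affinely independent points $z_0,\dots,z_d$ in the support of $f$ whose pairwise distances are all different.

**Lemma 9.** *There are constants $\rho_0,L>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose that $a_p,b_p\in I$ carry equal weights, that $|a_p-b_p|\le\sqrt d\,\varepsilon$, and that $|a_p-b_q|\ge L\varepsilon$ for $p\ne q$. Suppose also that each pair $(a_p,b_p)$ lies in one of the balls $B_i=B(z_i,\rho_0)$, and that each ball receives weight at least $1/(2d+2)$. Then the diagonal coupling is the only optimal global alignment.*

*Proof.* Let $\alpha$ be the weighted measure on the $a_p$. For small $\rho_0$, its covariance is at least $c\,\mathrm{Id}$. Let $\omega$ be optimal. The diagonal coupling has loss at most $C\varepsilon^2$, so Lemma 1 gives an isometry $R$ with $\int|Ra-b|^2d\omega\le C\varepsilon^2$.

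For each $i$, some pair in the support of $\omega$ has $a\in B_i$ and $|Ra-b|\le\rho_0$. Hence $Rz_i$ is within $3\rho_0$ of some $z_{i'}$. For small $\rho_0$, the distinctness of the distances forces $\{i',j'\}=\{i,j\}$ whenever $i\ne j$. As there are at least three indices, $i'=i$ for all $i$. Pairs from different balls therefore have $|Ra-b|\ge c$, and their total mass is at most $C\varepsilon^2$.

Let $u_i,v_i\in B_i$ be the weighted centroids of the $a_p$ and of the $b_p$ in $B_i$. The preceding bounds give $|Ru_i-v_i|\le C\varepsilon$, and the hypotheses give $|u_i-v_i|\le C\varepsilon$. Every point of $I$ is an affine combination of the $u_i$ with bounded coefficients. So $R$ is within $C\varepsilon$ of the identity on $I$, and
$$\int|a-b|^2\,d\omega\le C\varepsilon^2. \tag{12}$$

By first-order optimality, $\omega$ minimizes the linear transport cost
$$\psi(a,b)=\int\big(|a-a'|-|b-b'|\big)^2\,d\omega(a',b').$$
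By (12), $\psi(a,b)^{1/2}$ is within $C\varepsilon$ of the $L^2(\alpha)$ norm of $a'\mapsto|a-a'|-|b-a'|$. This norm is at most $|a-b|$. It is also at least $c|a-b|$, because $|a-a'|^2-|b-a'|^2$ is affine in $a'$ with gradient $2(b-a)$, and the covariance of $\alpha$ is bounded below.

For large $L$, every off-diagonal value of $\psi$ thus exceeds every diagonal value. If $\omega$ had off-diagonal mass, the diagonal coupling would have strictly smaller linear cost, a contradiction. ∎

**The construction.** Let
$$\varepsilon=C_1\max\{m^{-2/(d-1)},\,n^{-1/d}\},$$
where $C_1$ is a large constant. We may assume that $\varepsilon$ is small, since $\Delta_m\le\sqrt d$. We will discard a bounded number of exceptional events. Large constants make their total probability at most $\eta/2$.

Split the sample indices into $d+1$ nearly equal parts. This gives independent pairs of clouds $(X_i,Y_i)$ with $|X_i|=|Y_i|$, indexed modulo $d+1$. Since $\xi<d$ and $f$ is bounded, their expected energies are bounded. By (M) and Markov's inequality, we may assume that each pair satisfies the hypotheses on $S,T$ in Lemma 8.

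We take the anchors for part $i$ from part $i+1$. Consider a grid of cubes of side $\varepsilon$. The ball $B(z_i,\rho_0/2)$ has positive mass and $f$ is bounded, so at least $c\varepsilon^{-d}$ cubes inside $B_i$ have mass at least $c\varepsilon^d$. Keep a constant fraction of them whose mutual distances are at least $L\varepsilon$.

Call a kept cube *occupied* if it meets both $X_{i+1}$ and $Y_{i+1}$. Each fails to be occupied with probability at most $2\exp(-cC_1^d)$. By Markov's inequality, we may assume that at least half are occupied.

Condition on part $i$, and on which grid cube contains each point of part $i+1$. Draw occupied cubes uniformly without replacement. From each, take the lowest-indexed points of $X_{i+1}$ and $Y_{i+1}$ as a pair of anchors.

During the first $c\varepsilon^{-d}$ draws, each cube has conditional probability at most $C\varepsilon^d$. Given the cube and the past, the two anchors are independent, with densities at most $C\varepsilon^{-d}$ on that cube. Each anchor thus has bounded density given the past. Given also the cube and the other anchor, it lies in a slab of width $w$ with probability at most $Cw/\varepsilon$. This proves (9).

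Apply Lemma 8, formally continuing the sequence with auxiliary pairs after $c\varepsilon^{-d}$ draws. By Markov's inequality, we may assume that all parts finish within $C\varepsilon^{-(d-1)/2}$ draws. For small $\varepsilon$, no auxiliary pair is then used. Draw one additional pair for a spare block. The total number of pairs is
$$M\le C\varepsilon^{-(d-1)/2}\le m,$$
where $C$ does not depend on $C_1$, and the last inequality holds for large $C_1$.

It remains to place the anchors in their own blocks. Delete every matched pair that contains an anchor; the other pairs are still matched by radial sorting. Add $a_p$ and $b_p$ to block $p$, where both have rank one. Put the deleted points that are not anchors in the spare block. Corresponding blocks have equal sizes.

These changes involve at most $CM$ points, and
$$M/n\le C\varepsilon^{(d+1)/2}\le C\varepsilon^2.$$
So the radial coupling with diagonal global alignment has $\int|x-y|^2d\pi\le C\varepsilon^2$. Moreover, each ball $B_i$ receives anchor weight at least $1/(2d+2)$. By Lemma 9, this coupling is the output of the algorithm. Inequality (1) gives $\Delta_m\le C\varepsilon$. ∎
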